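\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Exp}{\textnormal{\textsc{Exp}}_a}
\newcommand{\Win}{\textnormal{\textsc{Window}}}
\newcommand{\Parse}{\textnormal{\textsc{Parse}}}

\title{Alphabetic Coding with Exponential Costs of Base Below One Half Is as Hard as Height-Bounded Weighted Parsing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search by ordered comparisons ends within a memoryless window of time with probability $\sum_i w(i)a^{l(i)}$. Baer maximized this quantity in $O(n^3)$ operations and found that the usual accelerations fail. We show that, for every fixed rational $a\in(0,1/2)$, this problem can simulate any weighted context-free grammar on derivations of bounded height. When factors polynomial in a parameter $K\ge\log_2 n$ are disregarded, three problems have the same time exponent in $n$: computing Baer's optimum to within $1$ for $K$-bit integer weights; computing the optimum for an arbitrary window distribution with $K$-bit data; and maximum-weight parsing with $K$ symbols, $K$-bit weights and height at most $K$. This equivalence needs no complexity hypothesis. Under the combinatorial clique hypothesis, the construction also shows that, for such $a$, no combinatorial algorithm finds an optimal tree in $n^{3-\epsilon}K^{O(1)}$ time.
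\end{abstract}

\section{Introduction}

A binary tree whose leaves carry the items $1,\dots,n$ from left to right is called \emph{alphabetic}. It serves both as an order-preserving code and as a strategy for searching by comparisons. Let $w(i)$ be the weight of item $i$ and $l(i)$ its depth. Gilbert and Moore \cite{GM} minimize $\sum_i w(i)l(i)$ in $O(n^3)$ time, Knuth \cite{Knu} in $O(n^2)$, and Hu and Tucker \cite{HT} in $O(n\log n)$. The last method extends to Campbell's cost $\log_a\sum_i w(i)a^{l(i)}$ \cite{Cam} when $a>1$ \cite{HKT}. A recent survey of the area is \cite{BDV}.

For $a<1$, minimizing Campbell's cost amounts to finding
\[
V(w)=\max\sum_{i=1}^n w(i)a^{l(i)},
\]
the maximum being over alphabetic trees. For normalized weights this is the best chance of finishing before a memoryless window closes. Baer \cite{Baer} computes it in $O(n^3)$ operations from
\begin{equation}\label{dp}
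V(\{i\})=w(i),\qquad V(I)=a\max\,[V(I_1)+V(I_2)],
\end{equation}
where $I_1,I_2$ range over the divisions of the interval $I$ at a splitting point. He also gives counterexamples to the methods of Knuth and of Hu and Tucker. These leave open whether some other method succeeds. One might expect so for $a\le1/2$, where the unordered problem is always solved by a unary code \cite{Siege}. For arbitrary cost functions of depth, Fujiwara and Jacobs \cite{FJ} give an $O(n^4)$ algorithm.

Here we show that for $a<1/2$ the recurrence (\ref{dp}), despite having one table and one number per item, is complete for a broad class of dynamic programs on intervals.

\begin{definition}
The following problems have integer parameters $n\ge2$ and $K\ge\max(2,\log_2 n)$.
\begin{itemize}
\item $\Exp$: given integers $w(i)\in[1,2^K]$, output a number within $1$ of $V(w)$.
\item $\Win$: given such weights and integers $2^K\ge f(0)\ge\dots\ge f(n)\ge0$, output the maximum of $\sum_i w(i)f(l(i))$ over alphabetic trees.
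\item $\Parse$: given $K$ symbols and integers $\omega(A,B,C)$ and $\omega(A,i)$ of absolute value at most $2^K$, output the maximum weight of a \emph{parse tree}. This is a full binary tree with $n$ leaves and height at most $K$, with a symbol at each node. A node $A$ with children $B,C$ contributes $\omega(A,B,C)$, and an $i$th leaf $A$ contributes $\omega(A,i)$.
\end{itemize}
The \emph{exponent} of a problem is the infimum of those $\gamma\ge1$ for which it can be solved in $O(n^\gamma K^c)$ time for some $c$, on a random access machine with logarithmic word size.
\end{definition}

Up to scaling, $f$ is the survival function of an arbitrary window. $\Parse$ is weighted context-free parsing in Chomsky normal form with a height bound; a rule is forbidden by giving it a large negative weight. An optimal tree for $w$ solves $\Exp$, since we can evaluate it bottom up, rounding to multiples of $1/(2n)$. With the same rounding, (\ref{dp}) solves $\Exp$ in $n^3K^{O(1)}$ time.

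Our main result, Theorem~\ref{main}, is that these three problems have the same exponent for every rational $a\in(0,1/2)$. Thus a memoryless window is as hard as any other, and an analogue of Knuth's or Hu and Tucker's algorithm would accelerate height-bounded parsing for every grammar. Corollary~\ref{clique} adds that the exponent $3$ is optimal for combinatorial algorithms, unless such algorithms can find cliques polynomially faster than exhaustive search.

The closest earlier work on hardness is the reduction from cliques to parsing by Abboud, Backurs and Vassilevska Williams \cite{ABV}. There one is free to design a grammar, whereas here the recurrence is fixed and only the weights can be chosen. In the other direction, Valiant's method \cite{Val} reduces such recurrences to matrix products, and $(\min,+)$ products can now be computed in truly subcubic time \cite{AV}. Several other standard hypotheses also fell in 2026 (see the account in \cite{Rect}), which is one reason to seek an equivalence.

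Throughout, $a\in(0,1/2)$ is a fixed rational, and constants may depend on it.

\section{Alphabetic Trees and a Gate Game}

We first choose weights for which an optimal tree has only two kinds of move: detaching an end leaf, or dividing at one of certain marked places.

\begin{definition}
A \emph{gate game} has gates $0,\dots,G$. Gate $g$ has a \emph{toll} $c_g\in[0,1]$, two \emph{discounts} $b_g^-,b_g^+\in\{a^2,a^3,\dots\}$, and two infinite \emph{rows} $r_g^-(\cdot),r_g^+(\cdot)$ with entries in $[0,1]$, facing left and right. A \emph{state} is a tuple $\sigma=(g_1,g_2,p,q)$ with $g_1<g_2$ and $p,q\ge0$. Its cost $E(\sigma)$ is the least of
\begin{align*}
&(1-a)\,r_{g_1}^+(p+1)+aE(g_1,g_2,p+1,q),\\
&(1-a)\,r_{g_2}^-(q+1)+aE(g_1,g_2,p,q+1),\\
&c_g+b_g^-E(g_1,g,p,0)+b_g^+E(g,g_2,0,q)\qquad(g_1<g<g_2).
\end{align*}
The first two moves \emph{peel} an entry, and the third \emph{cuts} at $g$. The value of the game is $E^*=E(0,G,0,0)$.
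\end{definition}

Since $2a^2\le a$, these equations define a contraction in the supremum norm. They have a unique bounded solution, and it lies in $[0,1]$.

\begin{lemma}\label{peel}
Let $\sigma'$ result from $\sigma$ by peeling an entry $r$. Then $E(\sigma)\ge aE(\sigma')$. If cutting at $g$ is optimal in $\sigma$, then $r\ge c_g$.
\end{lemma}

\begin{proof}
By symmetry let the entry be on the left. Let $D$ be the supremum of $aE(\sigma')-E(\sigma)$ over all $\sigma$, and suppose $D>0$. If the left peel is optimal in $\sigma$, the difference is at most $0$. Otherwise, making the optimal move of $\sigma$ in $\sigma'$ bounds the difference by $aD$ for a right peel and by $b_g^-D$ for a cut. Hence $D\le aD$, a contradiction.

Now let a cut at $g$ into $\sigma_1,\sigma_2$ be optimal. Peeling first and then cutting gives
\begin{align*}
c_g+b_g^-E(\sigma_1)+b_g^+E(\sigma_2)
&\le(1-a)r+a[c_g+b_g^-E(\sigma_1')+b_g^+E(\sigma_2)]\\
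&\le(1-a)r+ac_g+b_g^-E(\sigma_1)+b_g^+E(\sigma_2),
\end{align*}
so $r\ge c_g$.
\end{proof}

Put $\rho=a/(1-a)<1$. The substitutions $w(i)=1+(1-\rho)x(i)$ and $V=\rho+(1-\rho)U$ turn (\ref{dp}) into
\begin{equation}\label{norm}
U(\{i\})=1+x(i),\qquad U(I)=\max\,a[U(I_1)+U(I_2)-1].
\end{equation}
The \emph{background sequence} consists of $G$ segments, each of $3P$ \emph{plain} leaves with $x=0$. Consecutive segments are separated by a pair of \emph{heavy} leaves with $x=1/(2a)$. Write $U_0$ for the solution of (\ref{norm}) on this sequence. Repeatedly detaching an end leaf shows that $U_0\ge0$.

For $i\in I=[j,k]$ let $d_I(i)=1+\min(i-j,k-i)$, and define
\[
\Phi(I)=a^{|I|-1}+\frac1{2a}\sum_{i\in I\text{ heavy}}a^{d_I(i)},\qquad \eta=\frac{a^P}{1-2a}.
\]

\begin{lemma}\label{pot}
If $|I|\ge2$, then $U_0(I)\le\Phi(I)+\eta$.
\end{lemma}

\begin{proof}
We use induction on $|I|$. For $|I|=2$ we have $U_0=\Phi$. Detaching an end leaf $i$ from a longer interval gives at most $ax(i)+a\Phi(I\setminus\{i\})+a\eta$. This is at most $\Phi(I)+\eta$, because no $d_I$ drops by more than $1$.

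Consider a division with $|I_1|=p\ge2$ and $|I_2|=q\ge2$. Then
\[
a[\Phi(I_1)+\Phi(I_2)-1]-\Phi(I)=\sum_{i\text{ heavy}}t_i-S,\qquad S=a(1-a^{p-1})(1-a^{q-1}),
\]
where $t_i=(a^{d_{I_1}(i)+1}-a^{d_I(i)})/(2a)$ for $i\in I_1$. Let $i$ be the $r$th leaf of $I_1$ counted from the point of division. If $p<2r$ then $t_i<0$, and otherwise
\[
t_i=\tfrac12a^r\bigl(1-a^{\min(p-2r,\,q-1)}\bigr).
\]
The symmetric statements hold in $I_2$. Leaves with $r>P$ contribute at most $a^P$ in total. The remaining heavy leaves belong to one pair. As $2a\eta+a^P=\eta$, it suffices to show that they contribute at most $S$. Assume $p\le q$.

Suppose the division separates the pair. The contribution is $a-a^{p-1}$ if $p=q$, and $a-(a^{p-1}+a^p)/2$ if $p<q$. Since $a<1/2$, each is at most $a-a^p-a^q\le S$.

Otherwise the leaves lie on one side and have distinct values of $r$. If $p=q=2$, no term is positive. If $q\ge3$, the contribution is at most $\frac12(a+a^2)(1-a^{p-1})$. This is at most $S$, because $(1+a)/2\le1-a^2\le1-a^{q-1}$.
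\end{proof}

\begin{theorem}\label{game}
Let $\varepsilon=a^4/4$. For every gate game and every $P$ above a constant depending only on $a$, there are at most $(3P+2)G$ positive weights with
\[
V(w)=\rho-(1-\rho)\varepsilon E^*+O(a^P).
\]
Each weight is either $1$ or an affine function of one toll or row entry, with rational coefficients depending only on $a$.
\end{theorem}

\begin{proof}
We may assume that all discounts are $a^2$. Indeed, Lemma~\ref{peel} gives $E(\sigma)=aE(\sigma')$ when the peeled entry is $0$. So a discount $a^{2+z}$ at an inner gate is simulated by prefixing $z$ zeros to the corresponding row.

Identify the heavy pairs with gates $1,\dots,G-1$, and the two ends of the background sequence with gates $0$ and $G$. For $t\le P$, give the $t$th plain leaf to the left or right of gate $g$ the value $x=-\varepsilon(1-a)r_g^\mp(t)/a$. Give both heavy leaves of $g$ the value $x=1/(2a)-\varepsilon c_g/(2a^2)$. Every $x$ changes by at most $a^2/8$. By induction in (\ref{norm}), the same holds for every $U(I)$ and for the value of every division.

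For $p,q\le P$, identify the state $(g_1,g_2,p,q)$ with the interval strictly between the two gates, less its first $p$ and last $q$ leaves. It has at least $P$ leaves, and at least $2P$ plain leaves separate each end from any heavy leaf in it.

Let $I$ be a state with $p,q<P$, and put $\chi=0$. Alternatively, let $I$ be such a state together with one adjacent heavy leaf, and put $\chi=1$. By Lemma~\ref{pot}, a division of $I$ with $|I_1|,|I_2|\ge2$ has background value at most
\[
a^{|I_1|}+a^{|I_2|}-a+a\chi/2+aZ+o(1).
\]
Here $o(1)$ tends to $0$ uniformly as $P\to\infty$, and $Z=\sum a^r/(2a)$, summed over the heavy leaves of the state at distance $r\le P$ from the point of division. If $Z=0$, the first two terms total at most $a^2+o(1)$. If $Z>0$, they total $o(1)$; in that case $Z=1$ if the division separates a pair, and $Z\le(1+a)/2$ if it does not. We draw two conclusions.
\begin{itemize}
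\item If $\chi=0$, a division that neither detaches an end leaf nor separates a pair has value at most $-a(1-a)/2+o(1)$, whereas $U_0(I)\ge0$.
\item If $\chi=1$, detaching the heavy end gives at least $1/2$. Every other division gives at most $a/2+o(1)$; for detaching the other end, this follows directly from Lemma~\ref{pot}.
\end{itemize}
Both gaps exceed $2\cdot a^2/8$ for large $P$, so the excluded divisions remain suboptimal after the change of weights.

Thus an optimal division of a state either detaches an end leaf, or separates a pair, after which both heavy leaves are detached at once. Substituting into (\ref{norm}) shows that $\tilde E=-U/\varepsilon$ satisfies the equations of the game whenever $p,q<P$. By Lemma~\ref{pot}, $|\tilde E-E|$ is at most a constant $C$ whenever $p,q\le P$. Induction on the length of the interval gives $|\tilde E-E|\le Ca^{P-\max(p,q)}$, and the state $(0,G,0,0)$ yields the theorem.
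\end{proof}

\section{Labeled Skeletons}

We now make the game choose among many tree shapes, choose a label at every node, and check the labels against one another.

Fix $Q\ge2$ and $H\ge1$, let $M=Q^H$, and call $0,\dots,M$ \emph{slots}. A \emph{block} of order $h$ is an interval $[tQ^h,(t+1)Q^h]\subseteq[0,M]$. A \emph{run} of order $h$ and width $m$, where $2\le m\le Q$, is a union of $m$ consecutive blocks of order $h-1$ inside one block of order $h$. A \emph{split} $(u,s,v)$ divides such a run $[u,v]$ at a multiple $s$ of $Q^{h-1}$ with $u<s<v$. Each part is a run or a unit interval. A \emph{skeleton} is a tree obtained by splitting $[0,M]$ down to unit intervals. It splits exactly once at each inner slot.

\begin{definition}
In the \emph{labeling problem}, each split has a nonempty list of \emph{options}, $N$ in all. An option has an integer profit in $[-W,W]$, a \emph{name} in $\{0,1\}^d$, and left and right \emph{patterns} in $\{0,1,*\}^d$, where $d,W\ge1$. Slots $0$ and $M$ have fixed names. A \emph{labeling} consists of a skeleton and an option for each of its splits $(u,s,v)$; slot $s$ takes the name of that option. The labeling is \emph{consistent} if, at each of these splits, the left pattern matches the name of $u$ and the right pattern matches the name of $v$, with $*$ matching either bit. Given that a consistent labeling exists, we seek the largest total profit of one.
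\end{definition}

Let $\varphi(m)=\lfloor3Q^3(1-1/m)\rfloor$, which is strictly increasing on $\{1,\dots,Q\}$ and has $\varphi(1)=0$. A run of order $h$ and width $m$ has \emph{level} $(h-1)\varphi(Q)+\varphi(m)$, and a unit interval has level $0$. With $m=1$, the same formula gives the level of a block of order $h-1$. Both parts of a split have lower level than the run. The level of $[0,M]$ is $J=H\varphi(Q)$.

The next lemma will prevent a gate built for one split from being used for another.

\begin{lemma}\label{level}
Let $(x_1,x_2)\ne(y_1,y_2)$ be pairs of positive integers with sums $x,y\le Q$. Then $\varphi(x)<\varphi(y)$, or $\varphi(x)-\varphi(x_i)+\varphi(y_i)<\varphi(y)$ for some $i$.
\end{lemma}

\begin{proof}
We may assume $x\ge y$. Choose $i$ maximizing $x_i/y_i$. This ratio is at least $x/y$, and it exceeds $1$ because the pairs differ. Hence
\[
\Bigl(\frac1{y_i}-\frac1{x_i}\Bigr)-\Bigl(\frac1y-\frac1x\Bigr)
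\ge\Bigl(\frac1{x_i}-\frac1x\Bigr)\Bigl(\frac{x_i}{y_i}-1\Bigr)\ge Q^{-3}.
\]
After multiplication by $3Q^3$ the margin is at least $3$, and rounding reduces it by less than $2$.
\end{proof}

Set $T=2d$, $\theta=a^T$ and $\mu=\theta^{2J}/2$. Let $\tau$ be the largest power of $a$ with
\begin{equation}\label{tau}
\tau\le\frac{\mu^2}{20M^2WT}.
\end{equation}
With $G=N+M+1$ and $\kappa=\lceil\log_2G\rceil$, set
\[
b=\tau^2,\qquad\lambda=b\theta^2,\qquad\xi=\frac{\tau}{MW},\qquad\delta=b^{(J+1)(\kappa+2)}.
\]

\begin{center}\textbf{Procedure for Building the Game}\end{center}
\begin{enumerate}
\item Place one gate in each of slots $0$ and $M$. In each inner slot $s$, place one gate for each option of each split at $s$. Between consecutive slots place one further gate, an \emph{anchor}.
\item Give each anchor toll $\delta$, discounts $\delta b$, and rows of ones.
\item Consider an option of profit $\pi$ whose run has level $j$ and whose parts have levels $j_1,j_2$. Give its gate toll $\delta\lambda^j(1-\xi\pi)$ and discounts $b^{j-j_1},b^{j-j_2}$.
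\item Encode a name as $z\in[0,1]^T$ by $0\mapsto(0,1)$ and $1\mapsto(1,0)$. Encode a pattern by $0\mapsto(1,0)$, $1\mapsto(0,1)$ and $*\mapsto(\frac a{1+a},\frac a{1+a})$. The \emph{group} of level $i$ with code $z$ is the list
\[
\tau\delta\lambda^i\,a^{2-2t}(1+z_t),\qquad t=1,\dots,T.
\]
\item Each row of the gate in Step~3 consists of groups of levels $j-1,\dots,0$, followed by ones. Group $j_1$ of the left row encodes the left pattern, and group $j_2$ of the right row encodes the right pattern. All other groups encode the name. The rows of the two end gates have groups $J-1,\dots,0$, all encoding their names, followed by ones.
\end{enumerate}

Entries of level $i$ lie in $[\tau\delta\lambda^i,\,2\theta^{-2}\tau\delta\lambda^i]$. Whatever the codes, they increase with $t$ and are smaller than all entries of lower level. In particular, every row is nondecreasing.

\begin{theorem}\label{label}
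An instance of the labeling problem reduces, in $NP^{O(1)}$ time, to one instance of $\Exp$ with $O(NP)$ weights of $O(P)$ bits, where $P=(HQd\log(2NW))^{O(1)}$.
\end{theorem}

\begin{proof}
Call a state \emph{regular of level $j$} if its two gates lie in slots $u<v$ such that $[u,v]$ is a run or unit interval of level $j$. A cut in such a state is \emph{proper} if $j>0$ and the gate is an option of a split of $[u,v]$, or if $j=0$ and the gate is the anchor. An option whose run has level $j$ has toll in $[\mu\delta b^j,2\delta b^j]$, and so does an anchor with $j=0$.

\emph{Magnitudes.} Using only proper cuts, induction gives $E(\sigma)\le(4(v-u)-2)\delta b^j$ for a regular state. Thus
\begin{equation}\label{up}
E(\sigma)\le4M\delta b^j.
\end{equation}
Each row has at most $JT$ entries below $1$. So, following optimal moves from any state, we cut or peel a $1$ after at most $2JT$ peels. Hence
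\begin{equation}\label{step}
E(\sigma)\ge\mu\min(1,X),
\end{equation}
where $X$ is the infimum of the costs of cuts in states with the same two gates as $\sigma$, and $X=\infty$ if there is no cut.

Suppose both gates of $\sigma$ lie in one slot. Every gate between them has discounts at least $b^J$. Apply (\ref{step}) repeatedly, always passing to the part with fewer gates. There are at most $\kappa$ cuts, so
\begin{equation}\label{bare}
b^JE(\sigma)\ge(\mu b^J)^{\kappa+1}\ge b^{(J+1)(\kappa+1)}\ge\delta/b.
\end{equation}

\emph{Only proper cuts are optimal.} We prove by induction on $j$ that, in a regular state $\sigma$ of level $j$, every improper cut costs at least $\mu^2\delta b^{j-1}$, and $E(\sigma)\ge\mu^2\delta b^j$.

A cut at a gate in slot $u$ or $v$ costs at least $\delta/b$ by (\ref{bare}). For $j=0$ there are no other improper cuts, so let $[u,v]$ be a run of order $h$. An anchor has toll $\delta\ge\delta b^{j-1}$. A gate in a slot strictly inside a block of order $h-1$ belongs to a run of level at most $j-1$, so its toll is at least $\mu\delta b^{j-1}$.

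Any remaining improper cut divides $[u,v]$ into $y_1$ and $y_2$ blocks of order $h-1$, using a gate built for $(x_1,x_2)\ne(y_1,y_2)$ such blocks. Apply Lemma~\ref{level}. In its first case the toll is again at least $\mu\delta b^{j-1}$. In its second case, by induction, part $i$ contributes at least
\[
b^{\varphi(x)-\varphi(x_i)}\cdot\mu^2\delta\,b^{(h-1)\varphi(Q)+\varphi(y_i)}\ge\mu^2\delta b^{j-1}.
\]
This proves the first assertion. As $b\le\mu$, every cut, proper or not, costs at least $\mu\delta b^j$, and (\ref{step}) gives the second. Finally $\mu^2/b>4M$, so (\ref{up}) excludes all improper cuts.

\emph{The entries peeled.} Consider a regular state of level $j$. If an entry $r$ has level below $j$, then $(1-a)r\ge\mu\delta b^j/\tau>4M\delta b^j$. Also $1-a>4M\delta$. By (\ref{up}), it is never optimal to peel such an entry or a $1$. If $r$ has level at least $j$, then $r\le2\theta^{-2}\tau\delta b^j<\mu\delta b^j$, which is less than the toll of any proper cut. By Lemma~\ref{peel}, no cut is optimal while such an entry remains.

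Optimal play therefore peels exactly the remaining groups of levels at least $j$, and then makes a proper cut. The cheapest order for these peels is increasing order, by the rearrangement inequality. (This is the simplest case of Gittins's index rule \cite{Git}.) Stopping each branch when it cuts at an anchor, optimal play describes a labeling. Conversely, every labeling, consistent or not, describes a play of this form.

\emph{The cost of a labeling.} When a run of level $j$ is cut, both rows of each part contain exactly the groups $j-1,\dots,0$. A part of level $j'$ receives discount $b^{j-j'}$ and then peels $2T(j-j')$ entries. By induction, a node of level $j$ makes its cut under accumulated discount $\lambda^{J-j}$.

Measure costs in units of $\delta\lambda^J$. An option then contributes $1-\xi\pi$. An anchor, with all the play that follows it, contributes between $1$ and $1+2b$.

In a part of level $j'$, the two groups of level $i$, where $j'\le i<j$, are reached under discount $\lambda^{J-j}b^{j-j'}\theta^{2(j-1-i)}$. Their $t$th entries are peeled in positions $2t-1$ and $2t$. If their codes are $z,z'$, they contribute $\tau\theta^{-2}b^{i-j'}\Psi(z,z')$, where
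\[
\Psi(z,z')=(1-a)\sum_{t=1}^T\bigl[1+a+\min(z_t,z_t')+a\max(z_t,z_t')\bigr]\le2T.
\]
By (\ref{tau}), the groups with $i>j'$ contribute at most $b$ per part.

For $i=j'$, the new gate supplies its pattern. The old gate supplies its name, since any pattern in its row has level at least $j$. Over the two coordinates of one bit, the terms $\min+a\max$ total $2a$ for a match, including a match with $*$, and $1+a$ for a mismatch.

A skeleton has $2M-1$ nodes, of which $2M-2$ are parts. So a labeling with total profit $\Pi$ and $e$ mismatched bits costs
\[
C_0+\tau\theta^{-2}(1-a)^2e-\xi\Pi+\zeta,\qquad 0\le\zeta\le4Mb\le\xi/5,
\]
where $C_0=2M-1+(2M-2)\tau\theta^{-2}(1-a)((1+a)T+2ad)$. Each mismatch costs at least $4\tau$, while $|\xi\Pi|\le\tau$. Hence the cheapest labeling is consistent, and the optimal profit $\Pi^*$ satisfies
\begin{equation}\label{value}
0\le E^*/(\delta\lambda^J)-C_0+\xi\Pi^*\le\xi/5.
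\end{equation}

\emph{Integer weights.} Apply Theorem~\ref{game} with $P$ a sufficiently large constant multiple of $J\kappa\lceil\log(1/\tau)\rceil$. Its error term then changes $E^*/(\delta\lambda^J)$ by at most $\xi/10$. Since $J\le3HQ^3$ and $M\le N+1$, this $P$ has the stated size and $G=O(N)$. The weights have a common denominator of $O(P)$ bits. Scale them by an $O(P)$-bit multiple of it, large enough that an error of $1$ in $V$ accounts for at most another $\xi/10$. Rounding in (\ref{value}) now recovers $\Pi^*$.
\end{proof}

\section{Equivalence with Parsing and Lower Bounds}

A skeleton must respect the blocks, whereas a parse tree need not. The height bound lets us reconcile the two by taking a few copies of each part of the input.

\begin{theorem}\label{parse}
For each fixed $H\ge2$, an instance of $\Parse$ reduces to a labeling problem with the same optimum and with
\[
N\le n^{1+O(1/H)}K^{O(H)},\qquad Q=O(Kn^{1/(H-1)}),\qquad d=O(HK),\qquad W=2^K.
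\]
The reduction takes $N(HK)^{O(1)}$ time.
\end{theorem}

\begin{proof}
A node of a parse tree with leaves $i+1,\dots,j$ has \emph{span} $[i,j]$. Let $R=\lceil n^{1/(H-1)}\rceil$ and $Q=2KR$. We give each block of order $h\ge1$ a \emph{range}, a closed interval of length $R^{h-1}$. The top block has range $[0,R^{H-1}]\supseteq[0,n]$. For $h\ge2$, divide the range of a block into $R$ equal subranges, and assign each, in order, to $2K$ consecutive subblocks.

A \emph{task} is either \emph{idle} or a pair $(A,k)$ consisting of a symbol and a height allowance $0\le k\le K$. An option for a split $(u,s,v)$ of a run of order $h$ specifies its own task, a task for each part, and an integer \emph{position} $p$ in the range of the enclosing block of order $h$. Its name lists $u$, $v$, $p$ and the tasks of the two parts in fields of fixed width. Slots $0$ and $M$ have positions $0$ and $n$, and dummy values in the other fields. There are four kinds of option.
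\begin{itemize}
\item \emph{Branch.} The task is $(A,k)$ with $k\ge1$, the parts have tasks $(B,k-1)$ and $(C,k-1)$, and the profit is $\omega(A,B,C)$.
\item \emph{Skip.} The task is $(A,k)$. Either the left part is idle and the left pattern requires $u$ to have position $p$, or the right part is idle and the right pattern requires $v$ to have position $p$. The other part has task $(A,k)$. The profit is $0$.
\item \emph{Leaf.} The task is $(A,k)$, both parts are idle, and $1\le p\le n$. The patterns require $u$ and $v$ to have positions $p-1$ and $p$. The profit is $\omega(A,p)$.
\item \emph{Idle.} All three tasks are idle, and the profit is $0$.
\end{itemize}
We omit options that give a unit interval a task other than idle, and idle options for $[0,M]$.

For $[u,v]\ne[0,M]$, each option comes in two versions. One also requires the name of $v$ to show left end $u$, and a left task equal to the option's own. The other makes the symmetric requirement of the name of $u$. The split at $v$ has left end $u$ exactly when $[u,v]$ is its left part. Hence, in a consistent labeling, every run has the task that its parent assigned to it. All other pattern entries are $*$.

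There are $Q^{H-h}$ blocks of order $h$, each with at most $Q^3$ splits of runs of that order. Each split has at most $R^{h-1}K^{O(1)}$ options, and at least one. This gives the stated size.

Take a consistent labeling. By induction from the bottom, a run with task $(A,k)$ has ends with positions $i<j$, and its options describe a tree with span $[i,j]$, root symbol $A$ and height at most $k$. The weight of that tree is their total profit. For $[0,M]$ this is a parse tree.

Conversely, take a parse tree, and give a node with symbol $A$ and depth $t$ the task $(A,K-t)$. Suppose the span $[i,j]$ of a node lies in the range of a block of order $h$ whose ends have positions $i,j$. We claim that the block can be labeled consistently, with the task of that node and with profit equal to the weight of its subtree. For $h=1$ the node is a leaf, and we use a leaf option.

For $h\ge2$, let the \emph{pieces} be the maximal subtrees under the node whose spans lie in one subrange. Unless the whole subtree is a piece, the parent of a piece has an endpoint of that piece's subrange in the interior of its span. At most $K$ nodes have a given point in their interior, and each has at most one child within a subrange ending at that point. So each subrange contains at most $2K$ pieces, and we can assign the pieces, in order, to distinct subblocks whose ranges contain them.

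Now follow the parse tree downward. At a node above the pieces, branch at the slot just after the last subblock assigned to its left child, with $p$ the common endpoint of the children's spans. At a piece, use at most two skips to isolate its subblock, and apply the induction hypothesis. Idle parts are completed with idle options. This proves the claim, and the root of the parse tree gives the theorem.
\end{proof}

For the reverse reduction we need shallow optimal trees. The next lemma uses the familiar device of rebalancing all subtrees below a given depth (see, e.g., \cite{FGG}). Put $f(l)=f(n)$ for $l>n$.

\begin{lemma}\label{height}
Every instance of $\Win$ has an optimal tree of height $O(K^2)$.
\end{lemma}

\begin{proof}
Fix an optimal tree. Let $x_j$ be the total weight of its leaves of depth at least $jK$, let $y_j=f(jK)-f((j+1)K)$, and let $S_j=\sum_{i\ge j}x_{i+1}y_i$. Replace every subtree rooted at depth $jK$ by a balanced one. The new tree has height at most $(j+1)K$, and the objective increases by at least $S_{j+1}-x_jy_j$.

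If the new tree is not optimal, then $x_jy_j>S_{j+1}$. In that case either $x_{j+1}<x_j/2$, or $S_j=x_{j+1}y_j+S_{j+1}>\frac32S_{j+1}$. Both $x_j$ and $S_j$ are nonincreasing sequences of integers in $[0,2^{3K}]$, so this happens for only $O(K)$ values of $j$.
\end{proof}

\begin{theorem}\label{main}
For every rational $a\in(0,1/2)$, the problems $\Exp$, $\Win$ and $\Parse$ have the same exponent.
\end{theorem}

\begin{proof}
To reduce $\Exp$ to $\Win$, take $f(l)=\lfloor2^{2K}a^l\rfloor$ and divide the answer by $2^{2K}$. The error is at most $n2^K/2^{2K}\le1$.

To reduce $\Win$ to $\Parse$, let $K'=O(K^2)$ exceed both $3K$ and the height in Lemma~\ref{height}. Use the symbols $0,\dots,K'-1$, with $\omega(A,i)=w(i)f(A)$ and $\omega(A,A+1,A+1)=0$. Give all other rules weight $-2^{K'}$, so that any tree using one has negative weight. Since $f$ is nonincreasing, a best parse tree may be taken to label each node with its depth. The two optima therefore agree.

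Finally, suppose $\Exp$ can be solved in $O(n^\gamma K^c)$ time. For fixed $H$, Theorems~\ref{parse} and~\ref{label} turn an instance of $\Parse$ into $n^{1+O(1/H)}K^{O(H)}$ weights of $n^{O(1/H)}K^{O(1)}$ bits, in $n^{1+O(1/H)}K^{O(H)}$ time. So $\Parse$ has exponent at most $\gamma+O((\gamma+c)/H)$. Now let $H\to\infty$.
\end{proof}

Theorem~\ref{label} also applies directly to cliques. As in \cite{NP,ABV}, we regard a clique of size $3k$ as three mutually adjacent cliques of size $k$.

\begin{corollary}\label{clique}
Suppose that, for some rational $a\in(0,1/2)$ and some $\gamma\ge1$, optimal alphabetic trees for $K$-bit weights can be found in $O(n^\gamma K^c)$ time. Then for every fixed $k$, a clique of size $3k$ in a graph with $\nu$ vertices can be detected in $O(\nu^{\gamma k+c'})$ time, where $c'$ does not depend on $k$.
\end{corollary}

\begin{proof}
Take $H=1$, $Q=4$ and $d=\nu$. Give every split an option of profit $0$ whose patterns are all $*$. For each $k$-clique $S$, add an option of profit $1$ to each of the splits $(0,1,4)$, $(1,3,4)$ and $(1,2,3)$, named by the indicator vector of $S$. Consider the pattern with $*$ at the vertices adjacent to all of $S$ and $0$ elsewhere. Use it on the left for $(1,3,4)$ and on both sides for $(1,2,3)$, and let the remaining patterns be all $*$.

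The optimum is $3$ exactly when the graph has a clique of size $3k$. Here $N=O(\nu^k)$, and $P$ is bounded by a polynomial in $\nu$ whose degree does not depend on $k$. Apply Theorem~\ref{label}.
\end{proof}

The combinatorial clique hypothesis \cite{ABV} states that for no $\epsilon>0$ can cliques of every large fixed size $k$ be detected in $O(\nu^{(1-\epsilon)k})$ time without algebraic methods such as fast matrix multiplication. The class of algorithms is informal, but our reduction uses no such method. Under this hypothesis, no combinatorial algorithm improves the exponent $3$ of Baer's dynamic program for any rational $a<1/2$.

The hardness results have two limits. They need $a<1/2$, since the substitution behind (\ref{norm}) requires $\rho<1$. They also use weights of more than $O(\log n)$ bits, so they do not exclude faster algorithms for polynomially bounded integer weights. In the other direction, the equivalence concerns the value $V(w)$ to within $1$. We have shown only that finding an exactly optimal tree is at least as hard.

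\end{document}
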